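\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\K}{\mathcal{K}}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
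\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Lie groups on which uniform causality implies\\ existence of the longest arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A left-invariant (sub-)Lorentzian structure is uniformly causal if its cone in the Lie algebra can be widened without creating closed admissible curves. We find all connected Lie groups on which this condition alone guarantees a longest arc to every attainable point. They are the groups that have no quotient of two kinds: an irreducible affine group that contains the translations and dilations and preserves a field of parallel cones, or a semisimple group of Hermitian tube type with infinite center. On these groups every uniformly causal structure is globally hyperbolic, and almost every left-invariant Lorentzian metric either is globally hyperbolic or has identically infinite distance. Every other connected Lie group carries a nonempty open set of uniformly causal left-invariant Lorentzian metrics with pairs of points at infinite distance.
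\end{abstract}

\section{\label{sec-intro}Introduction}

We begin with the definitions of left-invariant sub-Lorentzian structures, their longest arcs, and two causality conditions. Throughout, $G$ is a connected Lie group with identity $\id$ and Lie algebra $\g$. \emph{A cone} is a nonzero closed convex cone that contains no lines. For cones $C$ and $D$ we write $C \Subset D$ if $C \setminus 0 \subset \interior D$.

\begin{definition}
\emph{A left-invariant (generalized) sub-Lorentzian structure} on $G$ consists of a cone $C \subset \g$ and \emph{an anti-norm} $\nu \not\equiv 0$, i.e., an upper semicontinuous concave function $\nu : C \to [0,+\infty)$ that is positively homogeneous of degree one. A Lipschitz curve $x : [0,T] \to G$ is \emph{admissible} if its \emph{control} $u(t) = x(t)^{-1}\dot{x}(t)$ belongs to $C \setminus 0$ for almost all $t$. It is \emph{closed} if $T>0$ and $x(0)=x(T)$. Its \emph{length} is $\int_0^T \nu(u(t))\,dt$. If a point $x_1$ is attainable from a point $x_0$ along admissible curves, then $\dist_{sL}(x_0,x_1)$ denotes the supremum of their lengths. A curve that realizes the supremum is \emph{a longest arc}.
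\end{definition}

The cone $C$ may have empty interior. A left-invariant Lorentzian metric $q$ corresponds to one half $C$ of the set $\{q \leqslant 0\}$ and to $\nu = \sqrt{|q|}$.

\begin{definition}
A cone $C \subset \g$ is \emph{uniformly causal} if some cone $D \Supset C$ has no closed admissible curves. A cone is \emph{globally hyperbolic} if it has no closed admissible curves and, for any compact sets $\K_0,\K_1 \subset G$, the union of all admissible curves from $\K_0$ to $\K_1$ is compact.
\end{definition}

A.\,V.~Podobryaev~\cite{podobryaev} proved that the longest arcs exist if $H^1(G)=0$ and $C \cap [\g,\g] = 0$, and also if $G = \widetilde{\SL}_2(\R)$ and $C$ lies strictly inside the cone of the Killing form. Both conditions survive a small widening of the cone, and both imply uniform causality. The only case of non-existence established in~\cite{podobryaev} is that of the group $\SU_2$, where the reason is a closed timelike curve. This suggests the following question.

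\emph{On which Lie groups are closed timelike curves the only obstruction to the existence of the longest arcs that is stable under perturbations of the cone? More precisely, on which Lie groups does every uniformly causal structure have the longest arcs?}

We answer this question for all connected Lie groups. The answer involves two families.

\begin{definition}
\label{def-exceptional}
A connected Lie group is \emph{exceptional} if it is of one of the following types.

\emph{Affine type}: the group $V \rtimes \R_+L$, where $V \neq 0$ is a real vector space, $\R_+$ is the group of positive dilations, and $L \subset \SL(V)$ is a connected semisimple (possibly trivial) subgroup that acts irreducibly and preserves a cone.

\emph{Tube type}: a semisimple group with infinite center such that every simple ideal of its Lie algebra is Hermitian of tube type, i.e., is one of
$$
\mathfrak{sp}_{2n}(\R), \quad \mathfrak{su}_{n,n} \quad (n \geqslant 1), \qquad
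\mathfrak{so}^*_{4n} \quad (n \geqslant 2), \qquad
\mathfrak{so}_{2,n} \quad (n \geqslant 3), \qquad \mathfrak{e}_{7(-25)}.
$$
\end{definition}

The smallest examples are the group $A^+(\R)$ of orientation preserving affine maps of the line and the group $\widetilde{\SL}_2(\R)$. By \emph{a quotient} we mean a quotient by a closed normal subgroup, possibly the trivial one. Here is the main theorem.

\begin{theorem}
\label{th-main}
Let $G$ be a connected Lie group.\\
\emph{(1)} If $G$ has no exceptional quotient, then every uniformly causal cone $C \subset \g$ is globally hyperbolic. For any anti-norm on $C$, a longest arc from $x_0$ to $x_1$ exists whenever $x_1$ is attainable from $x_0$.\\
\emph{(2)} If $G$ has an exceptional quotient, then there is a nonempty open set of left-invariant Lorentzian metrics on $G$ each of which has a uniformly causal cone and satisfies $\dist_{sL}(\id,y) = +\infty$ for some $y \in G$. In particular, there is no longest arc from $\id$ to $y$, and these metrics are not globally hyperbolic.
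\end{theorem}

Table~\ref{tb-examples} gives some examples. The answer is not determined by the Lie algebra: it is positive for $\SL_2(\R)$ and negative for $\widetilde{\SL}_2(\R)$. An infinite center alone does no harm, as $\widetilde{\SU}_{2,1}$ shows.

\begin{table}[ht]
\centering
\begin{small}
\begin{tabular}{|l|l|l|}
\hline
Connected Lie group & Exceptional quotient & Existence \\
\hline\hline
Solvable, without the quotient $A^+(\R)$ & none & Yes \\ \hline
Solvable, with the quotient $A^+(\R)$ & affine type & No \\ \hline
Semisimple with finite center & none & Yes \\ \hline
$\widetilde{\SU}_{p,q}$, $p \neq q$ & none & Yes \\ \hline
$\widetilde{\SU}_{p,p}$, \ $\widetilde{\mathrm{Sp}}_{2n}(\R)$ & tube type & No \\ \hline
The Poincar\'e group $\R^{1,n} \rtimes \SO^0_{1,n}$, $n \geqslant 2$ & none & Yes \\ \hline
$\R^{1,n} \rtimes \R_+\SO^0_{1,n}$, $n \geqslant 2$ & affine type & No \\ \hline
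\end{tabular}
\end{small}
\caption{\label{tb-examples}Examples for Theorem~\ref{th-main}. The last column tells whether all uniformly causal left-invariant structures have the longest arcs to all attainable points.}
\end{table}

Theorem~\ref{th-main} yields an alternative for individual cones and an alternative for generic metrics.

\begin{corollary}
\label{crl-alternative}
Let $G$ have no exceptional quotient. For every cone $C \subset \g$ exactly one of the following holds.\\
\emph{(a)} There is a cone $D \Supset C$ such that all cones contained in $D$ are globally hyperbolic and have the longest arcs to all attainable points, for all anti-norms.\\
\emph{(b)} For every cone $D \Supset C$ and every anti-norm on $D$ we have $\dist_{sL} \equiv +\infty$ on $G \times G$.
\end{corollary}

\begin{corollary}
\label{crl-generic}
Let $\dim G \geqslant 2$. The group $G$ has no exceptional quotient if and only if every left-invariant Lorentzian metric outside a closed set of measure zero either is globally hyperbolic or has $\dist_{sL} \equiv +\infty$.
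\end{corollary}

We deduce assertion~(1) of Theorem~\ref{th-main} from a statement about semigroups. \emph{An open semigroup} is a nonempty open subset of a group that is closed under multiplication. It is \emph{proper} if it does not contain $\id$. We say that a set $F \subset G$ \emph{escapes} if every compact subset of $G$ meets only finitely many of the sets $F^n = \{f_1 \cdots f_n \,|\, f_i \in F\}$, $n \geqslant 1$.

\begin{theorem}
\label{th-semigroup}
A connected Lie group has no exceptional quotient if and only if every compact subset of each of its proper open semigroups escapes.
\end{theorem}

Let us compare these results with earlier work. The existence theorems of~\cite{podobryaev} rest on a criterion of L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{lp}, which asks for a closed time orientation form with a growth bound. R.\,G.~Beden~\cite{beden} recently weakened the growth bound. To use such a criterion one has to construct the form, whereas Theorem~\ref{th-main} needs only the absence of closed curves for a wider cone. Methods for the causal analysis of homogeneous Lorentzian manifolds were developed by A.\,V.~Levichev~\cite{levichev}. Yu.\,L.~Sachkov~\cite[Th.~7]{sachkov} showed that a left-invariant Lorentzian metric on $A^+(\R)$ is globally hyperbolic exactly when its curvature is nonnegative. The negatively curved metrics are the model for assertion~(2).

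For groups that are compact modulo the radical, in particular for solvable groups, assertion~(1) can be derived from J.\,D.~Lawson's description of maximal semigroups~\cite{lawson}. So its main new content concerns groups with a noncompact Levi factor. The tube type condition is familiar from the theory of bi-invariant cones: the maximal invariant cone defines an order on a simply connected simple Hermitian group exactly in the tube case~\cite{olshanskii,neeb}. J.~Hedicke and K.-H.~Neeb~\cite{hedicke-neeb} found globally hyperbolic open subsets for bi-invariant cones. Here the cones are arbitrary, and the conclusion holds on the whole group. The ideas that we borrow from semigroup theory are credited where they are used.

\begin{remark}
By a theorem of P.~Bernard and S.~Suhr~\cite[Th.~3]{bernard-suhr}, a globally hyperbolic closed cone field on a complete Riemannian manifold admits a smooth function $f$ with $df(v) \geqslant |v|$ on the cones. Hence, under the hypothesis of assertion~(1), a time orientation form of the kind used in~\cite{lp,podobryaev} exists for every uniformly causal cone.
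\end{remark}

\begin{remark}
Uniform causality cannot be replaced by the absence of closed admissible curves for $C$ itself. The universal cover of the group of orientation preserving motions of the Euclidean plane has no exceptional quotient. Take a Lorentzian cone $C$ that touches the plane $[\g,\g]$ along the ray of a vector $E$. The rotation angle is monotone along admissible curves, and it is constant only along straight segments. So no admissible curve is closed. But if $R \in C$ and $\exp R$ rotates by the angle $\pm\pi$, then $\exp(tE)\exp(R)\exp(tE) = \exp R$ for all $t>0$. Thus $C$ is not globally hyperbolic.
\end{remark}

In Section~\ref{sec-prelim} we pass from curves to semigroups and reduce the problem to a minimal quotient. Section~\ref{sec-radical} treats the case when this quotient has a nontrivial radical. Section~\ref{sec-semisimple} treats the semisimple case and completes the proof of assertion~(1). Section~\ref{sec-exceptional} contains the proofs of assertion~(2), of the remaining implication in Theorem~\ref{th-semigroup}, and of the corollaries.

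\section{\label{sec-prelim}Preliminaries}

Fix a Euclidean norm $|\cdot|$ on $\g$. It defines a complete left-invariant Riemannian metric on $G$. Admissibility and length are preserved when a curve is parametrized by the Riemannian arc length. An anti-norm is positive in the interior of its cone, by concavity. If $C \Subset D$, then there is a cone $C'$ with $C \Subset C' \Subset D$, obtained by thickening a cross-section of $C$.

The first lemma is the standard compactness argument, cf.~\cite{lp}.

\begin{lemma}
\label{lem-filippov}
Suppose that for every compact set $\K \subset G$ the Riemannian lengths of the $C$-admissible curves from $\id$ to $\K$ are bounded. Then $C$ is globally hyperbolic, and for any anti-norm there is a longest arc from $x_0$ to $x_1$ whenever $x_1$ is attainable from $x_0$.
\end{lemma}

\begin{proof}
There are no closed admissible curves, since their iterates would violate the bound. Let $\K_0,\K_1$ be compact, and let $R$ be the bound for $\K_0^{-1}\K_1$. Every admissible curve from $\K_0$ to $\K_1$ can be parametrized by $[0,1]$ so that $|u| \leqslant R$. Consider the control system
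$$
x^{-1}\dot{x} = u, \qquad \dot{\ell} = r, \qquad u \in C, \quad |u| \leqslant R, \quad 0 \leqslant r \leqslant \nu(u)
$$
on $G \times \R$. Its control set is compact and convex. By Filippov's theorem~\cite[Ch.~2, \S\,7]{filippov}, the trajectories with $x(0) \in \K_0$, $\ell(0)=0$, $x(1) \in \K_1$ form a compact set in the uniform topology. Their projections to $G$ become admissible after passing to the arc length. This gives global hyperbolicity. For $\K_i = \{x_i\}$, a trajectory that maximizes $\ell(1)$ gives a longest arc.
\end{proof}

For a cone $D$, let $S_D$ be the interior of the set of endpoints of nonconstant $D$-admissible curves that start at $\id$. It is closed under multiplication.

\begin{lemma}
\label{lem-perturb}
Let $C \Subset D$ and $T>0$. Denote by $F_T$ the closure of the set of endpoints of $C$-admissible curves of Riemannian length $T$ that start at $\id$. Then $F_T$ is a compact subset of $S_D$.
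\end{lemma}

\begin{proof}
The set $F_T$ is closed and bounded, hence compact. Let $x : [0,T] \to G$ be one of the curves, with control $u$, $|u| = 1$. For $\xi \in \g$ the curve $x(t)\exp(t\xi)$ has the control $e^{-t \ad \xi}u(t) + \xi$. There is $\delta>0$, independent of the curve, such that this control lies in $\interior D$ for $|\xi|<\delta$. Hence there is an open neighborhood $O$ of $\id$ such that $x(T)O \subset S_D$ for all these curves. The sets $x(T)O$ cover $F_T$.
\end{proof}

We need three elementary facts about open semigroups, see~\cite[Ch.~V]{hhl}.

\begin{lemma}
\label{lem-basic}
\emph{(1)} If an open semigroup $S \subset G$ meets a closed normal subgroup $G'$, then $SG' = G$.\\
\emph{(2)} If an open semigroup in a Lie group, connected or not, meets a compact subgroup, then it contains $\id$.\\
\emph{(3)} If $S$ is a proper open semigroup in a vector space $V$, then the positive linear combinations of elements of $S$ are not dense in $V$.
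\end{lemma}

\begin{proof}
(1) The image of $S$ in the connected group $G/G'$ contains a neighborhood of the identity and all powers of this neighborhood.

(2) Let $s$ belong to the semigroup $S$ and to a compact subgroup. Then $s^{-n_k} \to s$ for some positive integers $n_k$. Thus $s^{-n_k} \in S$ for large $k$, and $\id = s^{n_k}s^{-n_k} \in S$.

(3) A dense convex set is the whole space. So density would give $\sum a_i s_i = 0$ with $a_i>0$, $s_i \in S$. After a small rescaling of the $s_i$ we may assume that the $a_i$ are rational. Clearing denominators gives $0 \in S$.
\end{proof}

\begin{definition}
A proper open semigroup $S \subset G$ is \emph{reduced} if it meets every closed normal subgroup of positive dimension.
\end{definition}

\begin{remark}
\label{rem-reduction}
Let $S \subset G$ be a proper open semigroup, and let $G'$ have the maximal dimension among the closed normal subgroups disjoint from $S$. Then the image of $S$ in $G/G'$ is reduced. Moreover, a set escapes if its image in some quotient escapes. So it will be enough to study reduced semigroups.
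\end{remark}

Finally, let $F$ be a compact subset of an open semigroup $S$. From now on, $O$ denotes a neighborhood of $\id$ such that $OFO \subset S$. Let $f_1,\dots,f_n \in F$, and let $g_j = f_1 \cdots f_j$ be the partial products. For any $o_1,\dots,o_n \in O$ we have
\begin{equation}
\label{eq-insert}
(g_1o_1g_1^{-1})(g_2o_2g_2^{-1}) \cdots (g_no_ng_n^{-1})\,g_n = f_1o_1f_2o_2 \cdots f_no_n \in S.
\end{equation}
If $n$ is large while $g_n$ stays in a compact set, this formula provides many independent perturbations of a bounded element. Our task is to combine them so as to reach $\id$.

\section{\label{sec-radical}Lie groups with a nontrivial radical}

In this section $G$ is not semisimple and $S \subset G$ is a reduced semigroup. Let $V$ be the nilradical of $G$, i.e., its largest connected nilpotent normal subgroup. It is closed and has positive dimension. Let $\fr$ be the radical of $\g$. Recall that $[\g,\fr]$ is contained in the Lie algebra of $V$.

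We first describe the action of $G$ on $V$. The next lemma uses arguments that are classical for nilpotent and solvable groups~\cite{hhl,lawson}.

\begin{lemma}
\label{lem-abelian}
The group $V$ is a vector space. The closure $W$ of the set of positive linear combinations of elements of $S \cap V$ is invariant under the action $g \cdot v = gvg^{-1}$ of $G$. Moreover, $W \neq V$ and $\varnothing \neq S \cap V \subset \interior W$.
\end{lemma}

\begin{proof}
The connected nilpotent group $V$ has a unique maximal compact subgroup. It is a torus, and it is normal in $G$. Since $S$ is reduced, this torus is trivial by Lemma~\ref{lem-basic}\,(2). Thus $V$ is simply connected.

Suppose that $V$ is not abelian, and let $V = V_1 \supset \dots \supset V_c \neq \{\id\}$, $c \geqslant 2$, be the nontrivial terms of its lower central series. The last term $V_c$ is a vector group, central in $V$, closed and normal in $G$. Hence $SV_c = G$. Given $a \in V$ and $b \in V_{c-1}$, choose $z_i \in V_c$ such that $az_1, bz_2, a^{-1}z_3, b^{-1}z_4 \in S$. Put $[a,b] = aba^{-1}b^{-1}$. The product of the $n$-th powers of these four elements, written additively in $V_c$, is
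$$
n^2[a,b] + n(z_1+z_2+z_3+z_4) \in S \cap V_c.
$$
So $[a,b]$ is a limit of positive multiples of elements of $S \cap V_c$. The same holds for $[a^{-1},b] = -[a,b]$. These commutators span $V_c$, which contradicts Lemma~\ref{lem-basic}\,(3).

Thus $V$ is a vector space. The set $S \cap V$ is nonempty and open in $V$, and $W \neq V$ by Lemma~\ref{lem-basic}\,(3). Let $g \in G$. Since $SV = G$, there are $s \in S \cap gV$ and $s' \in S \cap g^{-1}V$. Then $ss' \in V$, and for $v \in S \cap V$ we get
$$
sv^ns' = n\,(g \cdot v) + ss' \in S \cap V.
$$
Dividing by $n$ and passing to the limit gives $g \cdot v \in W$.
\end{proof}

\begin{lemma}
\label{lem-irreducible}
The radical $\fr$ acts on $V$ by real scalars, the action of $G$ on $V$ is irreducible, and $W$ contains no lines.
\end{lemma}

\begin{proof}
The dual $W^{\vee} = \{p \in V^* \,|\, p|_W \geqslant 0\}$ is a $G$-invariant cone, because $W \neq V$ and $\interior W \neq \varnothing$. We claim that
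\begin{equation}
\label{eq-cyclic}
\text{the $G$-orbit of every } p \in W^{\vee} \setminus 0 \text{ spans } V^*.
\end{equation}
Indeed, the annihilator of the orbit is a vector subspace of $V$ that is normal in $G$. It is disjoint from $S$, since $p>0$ on $\interior W$. As $S$ is reduced, the annihilator is zero.

Let $X \in \fr$. Since $[\g,X]$ acts trivially on $V$, the action of $\exp X$ on $V^*$ commutes with $G$. By the Perron--Frobenius theorem for cones, it has an eigenvector in $W^{\vee}$. By~\eqref{eq-cyclic}, it is scalar. This proves the first assertion. Consequently, the image of $G$ in $\mathrm{GL}(V)$ is $L$ or $\R_+L$, where $L \subset \SL(V)$ is a connected semisimple (possibly trivial) group.

Let $\fl = \fn^- \oplus \fm \oplus \fa \oplus \fn$ be the restricted root decomposition of the Lie algebra of $L$. Choose $H$ in the open positive chamber of $\fa$ so that distinct weights of $\fa$ on $V^*$ take distinct values at $H$. Let $\omega$ be the weight with the largest value. Since $W^{\vee}$ spans $V^*$, it contains a vector $p_0$ with a nonzero component $p$ of weight $\omega$. Then
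$$
p = \lim_{t \to +\infty} e^{-t\omega(H)}\exp(tH)p_0 \in W^{\vee} \setminus 0.
$$
Replace $p$ by its average over the compact connected group with Lie algebra $\fm$. The average still has weight $\omega$, and it is nonzero because $W^{\vee}$ contains no lines. Now $p$ is annihilated by $\fm \oplus \fn$. By~\eqref{eq-cyclic} and the Poincar\'e--Birkhoff--Witt theorem, $V^* = U(\fn^-)p$. Hence the weight space of $\omega$ is the line $\R p$. Every $L$-equivariant projection of $V^*$ preserves this line, so by~\eqref{eq-cyclic} it is zero or the identity. Complete reducibility shows that $V^*$, and hence $V$, is irreducible.

Finally, $W \cap (-W)$ is an invariant subspace different from $V$, so it is zero.
\end{proof}

\begin{theorem}
\label{th-radical}
Let $S$ be a reduced semigroup in a connected Lie group $G$ that is not semisimple. If $G$ has no exceptional quotient of affine type, then every compact set $F \subset S$ escapes.
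\end{theorem}

\begin{proof}
Identify $V$ with its Lie algebra. Suppose that some $X \in \fr$ acts on $V$ as the identity operator. Since $[\g,X] \subset V$, the affine space $X+V \subset \g$ is invariant under $\Ad G$. An element $v \in V$ acts on it as the translation by $-v$, and the linear parts of the maps $\Ad g$ form the group $\R_+L$. So $G$ maps onto $V \rtimes \R_+L$. This group is exceptional by Lemmas~\ref{lem-abelian} and~\ref{lem-irreducible}, contrary to the hypothesis. Therefore $\fr$ acts trivially on $V$, and $G$ preserves the volume on $V$.

Fix $p \in V^*$ that is positive on $W \setminus 0$, and fix $w \in \interior W$ so small that $-w \in O$. The set $W \cap (w-W)$ has positive volume. Its image under $g \in G$ is contained in the set $\{v \in W \,|\, p(v) \leqslant p(g \cdot w)\}$, whose volume is a finite constant times $p(g \cdot w)^{\dim V}$. Hence there is $c>0$ such that
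$$
p(g \cdot w) \geqslant c \qquad \text{for all } g \in G.
$$

Suppose that $F$ does not escape. Then some sequence of products $g_n = f_1 \cdots f_n$ with $n \to \infty$ converges to a point $x \in G$. (The factors may depend on $n$.) Since $SV = G$, there is $v_0 \in V$ with $x^{-1}v_0 \in S$. Then $g_n^{-1}v_0 \in S$ for large $n$. Take $o_j = -w$ in~\eqref{eq-insert} and multiply on the right by $g_n^{-1}v_0$. We obtain
$$
v_0 - \sum_{j=1}^n g_j \cdot w \in S \cap V \subset W.
$$
Applying $p$ gives $nc \leqslant p(v_0)$, which is false for large $n$.
\end{proof}

\section{\label{sec-semisimple}Semisimple Lie groups}

We use the standard structure theory~\cite{knapp}. For a connected semisimple group, $KAN$ is an Iwasawa decomposition and $\fk, \fa, \fn$ are the corresponding Lie algebras. Next, $M$ is the centralizer of $\fa$ in $K$, with Lie algebra $\fm$, and $P = MAN$. The group $N^-$ is opposite to $N$, and $A^+$ is the exponential of the open positive chamber. The group $K$ is compact if the center is finite, and $\Ad K$ is always compact. We write $r_\alpha$ for the reflection in a simple restricted root $\alpha$, and $\dot{w} \in K$ for a representative of an element $w$ of the Weyl group.

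There are two cases, according to whether the semigroup meets the center.

\subsection{Semigroups that miss the center}

Let $G$ be semisimple with trivial center and without compact factors. We recall three facts.

(F1) Every Zariski dense subsemigroup of $G$ contains an element conjugate to an element of $MA^+$. This is a theorem of Benoist--Labourie and Prasad, see~\cite[Ch.~6]{benoist-quint}.

(F2) The group $G$ is the disjoint union of the cells $N^-\dot{w}P$. The closure of $N^-\dot{r}_\alpha P$ in the Lie group topology is the union of the cells with $w \geqslant r_\alpha$ in the Bruhat order, i.e., with $r_\alpha$ occurring in a reduced word for $w$~\cite[\S\,3]{borel-tits}.

(F3) For each simple root $\alpha$ there is an irreducible real representation $\rho_\alpha$ of $G$ whose highest restricted weight is a positive multiple of the fundamental weight of $\alpha$ and has a one-dimensional weight space $\R e$. This is due to Tits, see~\cite[Ch.~6]{benoist-quint}. There is a scalar product such that $|e|=1$ and $\rho_\alpha(g)^{\top} = \rho_\alpha(\theta(g)^{-1})$, where $\theta$ is the Cartan involution.

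The next lemma is a form of the theory of the flag type of a semigroup, due to L.~San Martin and P.~Tonelli~\cite{sanmartin-tonelli}. We include a short proof along their lines.

\begin{lemma}
\label{lem-flag}
Let $S \subset G$ be a proper open semigroup. For a suitable Iwasawa decomposition there is a simple root $\alpha$ such that $\langle \rho_\alpha(s)e, e \rangle \neq 0$ for all $s \in S$. Moreover, $S \cap \Ker \rho_\alpha = \varnothing$.
\end{lemma}

\begin{proof}
By~(F1) we may assume that $S$ meets $MA^+$. The elements $m \in M$ such that $S$ meets $mA^+$ form an open semigroup in the compact group $M$. By Lemma~\ref{lem-basic}\,(2), there is $a \in S \cap A^+$.

If $S$ meets the cell $N^-\dot{w}P$, then it meets $\dot{w}MA$. Indeed, let $\bar{n}yn \in S$, where $\bar{n} \in N^-$, $y \in \dot{w}MA$, $n \in N$. The elements $a^k\bar{n}^{-1}a^{-k}$ and $a^{-k}n^{-1}a^k$ tend to $\id$ as $k \to \infty$. So for large $k$ the elements
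$$
a^k\bar{n}^{-1} = \bigl((a^k\bar{n}^{-1}a^{-k})a\bigr)a^{k-1}, \qquad
n^{-1}a^k = a^{k-1}\bigl(a(a^{-k}n^{-1}a^k)\bigr)
$$
belong to $S$. Hence $a^kya^k \in S \cap \dot{w}MA$.

Suppose that $S$ meets $N^-\dot{r}_\alpha P$ for every simple root $\alpha$. Multiplying elements of the sets $S \cap \dot{r}_\alpha MA$, we get an element $\kappa\exp Y \in S$, where $Y \in \fa$ and $\kappa \in K$ represents a Coxeter element $w$. A Coxeter element has no nonzero fixed vectors in $\fa$. Thus, if $h$ is the order of $w$, then
$$
(\kappa\exp Y)^h = \kappa^h \exp\bigl(Y + w^{-1}Y + \dots + w^{-(h-1)}Y\bigr) = \kappa^h \in S \cap K.
$$
This contradicts Lemma~\ref{lem-basic}\,(2).

So the open set $S$ misses the closure of $N^-\dot{r}_\alpha P$ for some $\alpha$. By~(F2), each $s \in S$ lies in a cell $N^-\dot{w}P$, where $w$ is a product of reflections $r_\beta$ with $\beta \neq \alpha$. Such a $w$ fixes the highest weight of $\rho_\alpha$. Therefore $\dot{w}P$ preserves the line $\R e$. The transposes of the operators from $\rho_\alpha(N^-)$ fix $e$. Hence $\langle \rho_\alpha(s)e,e \rangle \neq 0$.

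If $S$ met $\Ker\rho_\alpha$, then we would have $\rho_\alpha(S) = \rho_\alpha(G)$ by Lemma~\ref{lem-basic}\,(1). This is impossible, since distinct weight spaces are orthogonal and thus $\langle \rho_\alpha(\dot{r}_\alpha)e,e \rangle = 0$.
\end{proof}

The following estimate is of the kind known for dominated families of matrices, cf.~\cite{bochi-gourmelon}.

\begin{lemma}
\label{lem-multiplicative}
Let $S$ and $\rho = \rho_\alpha$ be as in Lemma~\emph{\ref{lem-flag}}, let $F \subset S$ be compact, and put $\Gamma = \bigcup_{n \geqslant 1}F^n$. There is $c>0$ such that
$\|\rho(gh)\| \geqslant c\,\|\rho(g)\|\,\|\rho(h)\|$ for all $g,h \in \Gamma$.
\end{lemma}

\begin{proof}
We omit $\rho$ from the notation. Let $\mathcal{X}$ be the set of nonzero multiples of vectors from $Ke$. By the Iwasawa decomposition it is invariant under $G$, and hence under the transposed operators. We claim that there is $\delta>0$ such that for all $\xi,\eta \in \mathcal{X}$
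\begin{equation}
\label{eq-angle}
\langle o\xi,\eta \rangle \neq 0 \ \text{ for all } o \in O
\qquad \Longrightarrow \qquad
|\langle \xi,\eta \rangle| \geqslant \delta\,|\xi|\,|\eta|.
\end{equation}
Otherwise there are sequences $k_i \to k$ and $l_i \to l$ in $K$ such that the pairs $k_ie, l_ie$ satisfy the premise and $\langle ke,le \rangle = 0$. But the elements $o_i = l_il^{-1}kk_i^{-1}$ tend to $\id$, and $\langle o_ik_ie, l_ie \rangle = \langle ke,le \rangle = 0$. This contradiction proves the claim.

Let $g,h \in \Gamma$ and $o_1,o_2 \in O$. Since $o_2gOho_1 \subset S$, Lemma~\ref{lem-flag} shows that the premise of~\eqref{eq-angle} holds for $\xi = ho_1e$ and $\eta = g^{\top}o_2^{\top}e$. Consequently,
$$
\|gh\|\,|o_1e|\,|o_2^{\top}e| \geqslant \delta\,|ho_1e|\,|g^{\top}o_2^{\top}e|.
$$
By analyticity and irreducibility, each of the sets $Oe$ and $O^{\top}e$ contains a basis of the representation space. Fix these two bases and maximize the right-hand side over their elements.
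\end{proof}

\begin{theorem}
\label{th-adjoint}
Let $S$ be a reduced semigroup in a connected semisimple Lie group $G$. If $S$ does not meet the center of $G$, then every compact set $F \subset S$ escapes.
\end{theorem}

\begin{proof}
The image of $S$ in the adjoint group is reduced, so we may assume that the center is trivial. There are no compact factors by Lemma~\ref{lem-basic}\,(2). Take $\rho$ from Lemma~\ref{lem-multiplicative}. The group $\rho(G)$ is a closed subgroup of the special linear group. In particular, $\|\rho(g)\| \geqslant 1$ for all $g$.

Let $g_n = f_1 \cdots f_n$ belong to a given compact set $\K$. By Lemma~\ref{lem-multiplicative}, the partial products satisfy $\|\rho(g_j)\| \leqslant c^{-1}\|\rho(g_n)\|$ for $j<n$. So all $\rho(g_j)$ lie in a compact subset of $\rho(G)$ that does not depend on the product. If $n$ is large enough, the pigeonhole principle gives $i<j$ and $o \in O$ with $\rho(g_j^{-1}g_i) = \rho(o)$. Then $f_{i+1} \cdots f_j\,o \in S \cap \Ker\rho$, contrary to Lemma~\ref{lem-flag}. Hence $n$ is bounded.
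\end{proof}

\subsection{Semigroups that meet the center}

Now let $G$ be semisimple, and let the reduced semigroup $S$ contain a central element $z$. Then $z$ has infinite order. We call a set $X \subset G$ \emph{absorbed} if $Xz^m \subset S$ for some $m \geqslant 1$. In particular, $S$ itself and the open neighborhood $O_0 = Sz^{-1}$ of $\id$ are absorbed. \emph{A simple factor} of $G$ is the connected subgroup that corresponds to a simple ideal of $\g$.

\begin{lemma}
\label{lem-absorbed}
Compact sets are absorbed. Subsets, finite products, closures and conjugates of absorbed sets are absorbed. No simple factor of $G$ is absorbed.
\end{lemma}

\begin{proof}
The claims about subsets and products are clear, since $z$ is central. Every compact set is contained in a power of $O_0$. Next, $\overline{X} \subset XO_0$ and $gXg^{-1} = \{g\}X\{g^{-1}\}$.

A simple factor $L$ is closed, being the identity component of the centralizer of the complementary ideal. As $S$ is reduced, $SL = G$. If $Lz^m \subset S$, then $G = SLz^m \subset S$, which is false.
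\end{proof}

The tube type condition enters through the following known fact.

\begin{lemma}
\label{lem-nontube}
Let $\fl$ be a noncompact simple Lie algebra that is not Hermitian of tube type. Then $\fk = [\fk,\fk] + \R Y$ for some $Y \in \fm$.
\end{lemma}

\begin{proof}
If $\fl$ is not Hermitian, then $\fk$ is semisimple and we take $Y=0$. Otherwise $\fk = [\fk,\fk] \oplus \R J$, where $J$ is central in $\fk$. By~\cite[\S\,3]{koranyi-wolf}, there are a subalgebra $\fs \cong \mathfrak{sl}_2(\R)^{\dim\fa}$ containing $\fa$ and a decomposition $J = J_0+Y$ with $J_0 \in \fs \cap \fk$ and $[Y,\fs]=0$, and $Y=0$ exactly in the tube case. So in our case $Y \in \fm \setminus 0$. With respect to the Killing form $(\cdot,\cdot)$, the vector $Y$ is orthogonal to $[\fs,\fs] = \fs$. Hence $(Y,J) = (Y,Y) < 0$. Since $J$ is orthogonal to $[\fk,\fk]$, we get $Y \notin [\fk,\fk]$.
\end{proof}

\begin{theorem}
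\label{th-center}
Let $S$ be a reduced semigroup in a connected semisimple Lie group $G$, and let $S$ meet the center of $G$. If $G$ is not exceptional, then every compact set $F \subset S$ escapes.
\end{theorem}

\begin{proof}
The center of $G$ is infinite, so some simple factor $L$ has a Lie algebra $\fl$ that is not Hermitian of tube type. The group $L$ is noncompact by Lemma~\ref{lem-absorbed}. In this proof $K, A, N$ refer to $L$. We assume that $F$ does not escape and show that $L$ is absorbed, contrary to Lemma~\ref{lem-absorbed}.

There are products of $n_k \to \infty$ elements of $F$ that lie in a compact set $\K$. Let $g_{k,j}$, $1 \leqslant j \leqslant n_k$, be their partial products. By~\eqref{eq-insert},
$$
\prod_{j=1}^{n_k} g_{k,j}\,O\,g_{k,j}^{-1} \subset S\K^{-1} \qquad \text{for all } k.
$$
Choose a ball $B \subset \fl$ centered at zero, for an $\Ad K$-invariant norm, such that $\exp B \subset O$. Conjugation by $g_{k,j}$ acts on $L$ as conjugation by an element of $L = NAK$. Let $b_{k,j} \in NA$ be the first component of this element. Then the set
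$$
X = \bigcup_k \ \prod_{j=1}^{n_k} \exp\bigl(\Ad(b_{k,j})B\bigr)
$$
is contained in $S\K^{-1}$, so it is absorbed. Every factor in these products contains $\id$, so every factor is contained in $X$.

If all $b_{k,j}$ lie in a compact subset of $NA$, then all the factors contain a common neighborhood of $\id$ in $L$. Since $n_k \to \infty$, we get $X = L$, as required. So assume that a sequence $b_i$ of these elements tends to infinity in $NA$.

\emph{Step 1: a root subgroup is absorbed.} Write $\Ad b_i = \kappa_i e^{\ad H_i}\kappa_i'$ on $\fl$, where $\kappa_i,\kappa_i' \in \Ad K$ and $H_i$ lies in the closed positive chamber. Then $H_i \to \infty$, and we may assume that $\kappa_i \to \kappa$. The restricted root system of $\fl$ is irreducible. Its highest root $\mu$ involves all simple roots, so $\mu(H_i) \to +\infty$. Let $E \neq 0$ be a root vector of $\mu$. For every $t \in \R$ and large $i$ we have $te^{-\mu(H_i)}E \in B$, that is, $t\kappa_iE \in \Ad(b_i)B$. Hence $\exp(\R\kappa E) \subset \overline{X}$, and the conjugate subgroup $\exp(\R E)$ is absorbed.

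\emph{Step 2: the groups $A$ and $N$ are absorbed.} Include $E$ in an $\mathfrak{sl}_2$-triple $(E,H,E')$ with $H \in \fa$. The subgroup $\exp(\R E')$ is conjugate to $\exp(\R E)$, so it is absorbed. For $t>0$ we have
$$
\exp(tE)\exp(-t^{-1}E')\exp(tE) = \exp\bigl((\ln t)H\bigr)\exp(E)\exp(-E')\exp(E).
$$
In $\SL_2(\R)$ this is a matrix identity. Both sides are continuous in $t$ and coincide at $t=1$, so it also holds in $\widetilde{\SL}_2(\R)$, and hence in $L$. Thus $\exp(\R H)$ is absorbed. The orbit of $H$ under the Weyl group spans $\fa$. Therefore $A$ is a finite product of conjugates of $\exp(\R H)$ and is absorbed. Every element of $N$ can be conjugated into $O_0$ by an element of $A$. Hence $N \subset AO_0A$ is absorbed too.

\emph{Step 3: the group $K$ is absorbed.} Take $Y \in \fm$ from Lemma~\ref{lem-nontube}. The element $\exp(sY)$ commutes with $A$ and normalizes $N$. Hence $b\exp(sY)b^{-1} \in \exp(sY)N$ for all $b \in NA$. If $sY \in B$, then
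$$
\prod_{j=1}^{n_k} b_{k,j}\exp(sY)\,b_{k,j}^{-1} \in X \cap \exp(n_ksY)N.
$$
Since $n_k \to \infty$, it follows that $\exp(\R Y) \subset XN$. So $\exp(\R Y)$ is absorbed. The connected subgroup $K'$ with Lie algebra $[\fk,\fk]$ is compact by Weyl's theorem, and $K = K'\exp(\R Y)$. Thus $K$ is absorbed.

By Steps 2 and 3, the group $L = NAK$ is absorbed.
\end{proof}

\begin{proof}[Proof of assertion~\emph{(1)} of Theorem~\emph{\ref{th-main}} and of the direct implication in Theorem~\emph{\ref{th-semigroup}}]
Let $G$ have no exceptional quotient, and let $F$ be a compact subset of a proper open semigroup $S$. The hypothesis on $G$ passes to quotients. So by Remark~\ref{rem-reduction} we may assume that $S$ is reduced. One of Theorems~\ref{th-radical}, \ref{th-adjoint}, \ref{th-center} applies, and $F$ escapes.

Now let $C \Subset D$, where $D$ has no closed admissible curves. By Lemma~\ref{lem-perturb}, the set $F_1$ is a compact subset of the proper open semigroup $S_D$. Hence it escapes. A $C$-admissible curve from $\id$ of Riemannian length $T \geqslant 1$ ends at Riemannian distance at most $1$ from the set $F_1^{\lfloor T \rfloor}$. So $T$ is bounded when the endpoint lies in a given compact set. Lemma~\ref{lem-filippov} completes the proof.
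\end{proof}

\section{\label{sec-exceptional}Lie groups with an exceptional quotient}

We look for a direction in $\g$ that is contracted by inner automorphisms and near which there are no closed curves. The first property makes the distance infinite.

\begin{lemma}
\label{lem-infinite}
Let $H \in \g$, and let $E$ belong to the generalized eigenspace of $\ad H$ with the eigenvalue $1$. If $C$ is a cone with $E \in \interior C$, then there is $y \in G$ such that $\dist_{sL}(\id,y) = +\infty$ for every anti-norm on $C$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that $E_{\pm} = E \pm \varepsilon H \in \interior C$, and put
$$
a(t) = \exp(tE_-)\exp(t\varepsilon H), \qquad b(t) = \exp(-t\varepsilon H)\exp(tE_+).
$$
Then $a^{-1}\dot{a} = \dot{b}\,b^{-1} = e^{-t\varepsilon\ad H}E$, and this vector decays exponentially as $t \to +\infty$. So $a$ has finite length in a left-invariant Riemannian metric, and $b$ has finite length in a right-invariant one. By completeness, both curves converge. Hence
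$$
x_t = \exp(tE_-)\exp(tE_+) = a(t)b(t)
$$
tends to a point $x \in G$. The point $x_t$ is attained from $\id$ along an admissible curve of length $t(\nu(E_-)+\nu(E_+))$, and this length tends to $+\infty$. By Lemma~\ref{lem-perturb} applied to the ray of $E$, we have $\exp E \in S_C$. Put $y = x\exp E$. For large $t$ we have $x_t^{-1}y \in S_C$, so $y$ is attainable from $x_t$.
\end{proof}

\begin{lemma}
\label{lem-exceptional}
Let $Q$ be an exceptional group with Lie algebra $\fq$. There are an open set $\Omega \subset \fq \setminus 0$, invariant under positive dilations, and elements $\bar{E} \in \Omega$, $\bar{H} \in \fq$ with $[\bar{H},\bar{E}] = \bar{E}$, such that no Lipschitz curve in $Q$ with control in $\Omega$ almost everywhere is closed.
\end{lemma}

\begin{proof}
\emph{Affine type.} Let $Q = V \rtimes \R_+L$, and let $W \subset V$ be an invariant cone. It has nonempty interior by irreducibility. Let $\Omega$ consist of the vectors whose $V$-component lies in $\interior W$. Take any $\bar{E} \in \interior W$, and let $\bar{H}$ be the identity operator on $V$. Along a curve $(v(t),h(t))$ with control in $\Omega$ we have $\dot{v} \in h(\interior W) = \interior W$. So $p(v(t))$ strictly increases for any $p \in W^{\vee} \setminus 0$.

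\emph{Tube type.} We recall the causal structure of the Shilov boundary, see~\cite{kaneyuki} and~\cite[Ch.~X]{faraut-koranyi}. Let $\widetilde{L}$ be a simply connected simple Hermitian group of tube type. Its Lie algebra has a grading $\fl = \fl_{-1} \oplus \fl_0 \oplus \fl_1$ by the eigenvalues of an operator $\ad H$. The space $\fl_1$ is a Euclidean Jordan algebra. Its unit $E$ lies in the interior $\Lambda$ of the cone of squares. The adjoint group acts transitively on the Shilov boundary $\Sigma$ of the associated bounded symmetric domain. The isotropy algebra of a suitable point $\sigma \in \Sigma$ is $\fl_{-1} \oplus \fl_0$, so $T_\sigma\Sigma = \fl_1$, and $\Lambda$ extends to an invariant field of open cones on $\Sigma$. The Jordan determinant maps $\Sigma$ to the unit circle, and the closed 1-form $\vartheta = d\arg\det$ is positive on this field.

Let $z$ be central in $\widetilde{L}$, and let $x(t)$ be a path from $\id$ to $z$. Then $x(t) \cdot \sigma$ is a loop in $\Sigma$. The integral $\psi(z)$ of $\vartheta$ over this loop does not depend on the path, and $\psi$ is a homomorphism from the center to $\R$. It is nonzero, as one sees from the rotations $\zeta \mapsto e^{it}\zeta$, $t \in [0,2\pi]$, of the domain. The center of $\widetilde{L}$ has rank one, so each of its homomorphisms to $\R$ is a multiple of $\psi$. If the $\fl_1$-component of the control of $x(t)$ lies in $\pm\Lambda$, then the velocity of the loop lies in the translate of $\pm\Lambda$, and hence $\pm\psi(z)>0$.

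Now write $Q = (\widetilde{L}_1 \times \dots \times \widetilde{L}_r)/Z_0$, where $Z_0$ is a subgroup of the center $Z$ of the product. We mark the objects attached to $\widetilde{L}_i$ by the index $i$. The center $Z/Z_0$ of $Q$ is infinite and finitely generated. So there is a nonzero homomorphism $\varphi = \sum c_i\psi_i : Z \to \R$ that vanishes on $Z_0$. Choose signs $\varepsilon_i = \pm 1$ with $\varepsilon_ic_i = |c_i|$, and put
$$
\bar{E} = \sum \varepsilon_iE_i, \qquad \bar{H} = \sum H_i.
$$
Let $\Omega$ consist of the vectors whose component of degree one in the $i$-th simple ideal lies in $\varepsilon_i\Lambda_i$ for every $i$. A closed curve with control in $\Omega$, translated so that it starts at $\id$, lifts to a path from $\id$ to a point $(z_1,\dots,z_r) \in Z_0$. Then $\varepsilon_i\psi_i(z_i)>0$ for all $i$. Hence $\varphi(z_1,\dots,z_r)>0$, a contradiction.
\end{proof}

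\begin{proof}[Proof of assertion~\emph{(2)} of Theorem~\emph{\ref{th-main}} and of the converse implication in Theorem~\emph{\ref{th-semigroup}}]
Let $Q$ be an exceptional quotient of $G$, let $\pi : \g \to \fq$ be the projection, and take $\Omega,\bar{E},\bar{H}$ from Lemma~\ref{lem-exceptional}. Choose $H \in \pi^{-1}(\bar{H})$. The surjection $\pi$ intertwines $\ad H$ and $\ad\bar{H}$. So $\bar{E}$ has a preimage $E$ in the generalized eigenspace of $\ad H$ with the eigenvalue $1$.

Consider the Lorentzian forms on $\g$ for which one of the two cones $C$ satisfies
$$
E \in \interior C, \qquad C \setminus 0 \subset \pi^{-1}(\Omega).
$$
They form an open set. It is nonempty, since narrow circular cones around $E$ qualify. For each such $C$ there is a cone $D \Supset C$ with $D \setminus 0 \subset \pi^{-1}(\Omega)$. A closed $D$-admissible curve would project to a closed curve in $Q$ with control in $\Omega$. Hence $C$ is uniformly causal. By Lemma~\ref{lem-infinite}, $\dist_{sL}(\id,y) = +\infty$ for some $y$. Every admissible curve has finite length, so there is no longest arc to $y$. The metric is not globally hyperbolic, because globally hyperbolic Lorentzian metrics have finite distance~\cite[Ch.~4]{bee}.

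Finally, the compact subset $F_1$ of the proper open semigroup $S_D$ does not escape. Otherwise the argument at the end of Section~\ref{sec-semisimple} would give a longest arc to $y$.
\end{proof}

\begin{proof}[Proof of Corollary~\emph{\ref{crl-alternative}}]
The two cases clearly exclude each other. Suppose that $C \Subset D'$, where $D'$ has no closed admissible curves, and choose $D$ with $C \Subset D \Subset D'$. All cones contained in $D$ are uniformly causal, so (a) follows from Theorem~\ref{th-main}.

Suppose that $C$ is not uniformly causal and $C \Subset D$. A cone $C'$ with $C \Subset C' \Subset D$ has a closed admissible curve. By Lemma~\ref{lem-perturb}, $\id \in S_D$, and hence $S_D = G$. So any two points are joined by a $D$-admissible curve. The closed curve has positive length for any anti-norm on $D$. Appending many copies of its left translate gives~(b).
\end{proof}

\begin{proof}[Proof of Corollary~\emph{\ref{crl-generic}}]
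Let $G$ have no exceptional quotient. In the space of Lorentzian forms on $\g$, let $\mathcal{U}$ be the set of forms whose cone is uniformly causal. Let $\mathcal{V}$ be the set of forms whose cone $C$ contains a cone $C' \Subset C$ with a closed admissible curve. Both conditions are open, and they do not depend on the time orientation. The metrics from $\mathcal{U}$ are globally hyperbolic by Theorem~\ref{th-main}. The metrics from $\mathcal{V}$ have $\dist_{sL} \equiv +\infty$, as in the previous proof.

Consider a line $q_s = q + s|\cdot|^2$ in the space of quadratic forms. Its Lorentzian forms fill an interval, and their suitably oriented cones satisfy $C_{s'} \Subset C_s$ for $s<s'$. If $q_s \notin \mathcal{V}$, then none of the cones $C_{s'}$, $s'>s$, has closed admissible curves. Hence all these cones are uniformly causal. So the closed complement of $\mathcal{U} \cup \mathcal{V}$ meets each such line in at most one point. By Fubini's theorem it has measure zero.

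Conversely, let $G$ have an exceptional quotient. The metrics from assertion~(2) of Theorem~\ref{th-main} form a nonempty open set. They are not globally hyperbolic, and $\dist_{sL}(\id,\id) = 0$ for each of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{podobryaev}
A.\,V.~Podobryaev. Existence of the longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures. arXiv:2603.07262 (2026).

\bibitem{lp}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev. Existence theorem for sub-Lorentzian problems. J. Dyn. Control Syst. 30 (2024). arXiv:2401.07975.

\bibitem{beden}
R.\,G.~Beden. Global hyperbolicity criterion for regular sub-Lorentzian manifolds. arXiv:2611.19336 (2026).

\bibitem{levichev}
A.\,V.~Levichev. Methods for studying the causal structure of homogeneous Lorentz manifolds. Siberian Math. J. 31, 395--408 (1990).

\bibitem{sachkov}
Yu.\,L.~Sachkov. Lorentzian distance on the Lobachevsky plane. arXiv:2307.07706 (2023).

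\bibitem{lawson}
J.\,D.~Lawson. Maximal subsemigroups of Lie groups that are total. Proc. Edinburgh Math. Soc. 30, 479--501 (1987).

\bibitem{olshanskii}
G.\,I.~Ol'shanskii. Invariant orderings in simple Lie groups. The solution to E.\,B.~Vinberg's problem. Funct. Anal. Appl. 16, 311--313 (1982).

\bibitem{neeb}
K.-H.~Neeb. Globality in semisimple Lie groups. Ann. Inst. Fourier 40, 493--536 (1990).

\bibitem{hedicke-neeb}
J.~Hedicke, K.-H.~Neeb. Elliptic domains in Lie groups. arXiv:2410.08083 (2024).

\bibitem{bernard-suhr}
P.~Bernard, S.~Suhr. Lyapounov functions of closed cone fields: from Conley theory to time functions. Comm. Math. Phys. 359, 467--498 (2018).

\bibitem{filippov}
A.\,F.~Filippov. Differential Equations with Discontinuous Righthand Sides. Kluwer (1988).

\bibitem{hhl}
J.~Hilgert, K.\,H.~Hofmann, J.\,D.~Lawson. Lie Groups, Convex Cones, and Semigroups. Oxford University Press (1989).

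\bibitem{knapp}
A.\,W.~Knapp. Lie Groups Beyond an Introduction. 2nd ed. Birkh\"auser (2002).

\bibitem{benoist-quint}
Y.~Benoist, J.-F.~Quint. Random Walks on Reductive Groups. Springer (2016).

\bibitem{borel-tits}
A.~Borel, J.~Tits. Compl\'ements \`a l'article ``Groupes r\'eductifs''. Publ. Math. IH\'ES 41, 253--276 (1972).

\bibitem{sanmartin-tonelli}
L.\,A.\,B.~San Martin, P.\,A.~Tonelli. Semigroup actions on homogeneous spaces. Semigroup Forum 50, 59--88 (1995).

\bibitem{bochi-gourmelon}
J.~Bochi, N.~Gourmelon. Some characterizations of domination. Math. Z. 263, 221--231 (2009).

\bibitem{koranyi-wolf}
A.~Kor\'anyi, J.\,A.~Wolf. Realization of Hermitian symmetric spaces as generalized half-planes. Ann. of Math. 81, 265--288 (1965).

\bibitem{kaneyuki}
S.~Kaneyuki. On the causal structures of the \v{S}ilov boundaries of symmetric bounded domains. In: Prospects in Complex Geometry. Lecture Notes in Math. 1468, 127--159. Springer (1991).

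\bibitem{faraut-koranyi}
J.~Faraut, A.~Kor\'anyi. Analysis on Symmetric Cones. Oxford University Press (1994).

\bibitem{bee}
J.\,K.~Beem, P.\,E.~Ehrlich, K.\,L.~Easley. Global Lorentzian Geometry. 2nd ed. Marcel Dekker (1996).

\end{thebibliography}

\end{document}
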